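# Local search for the metric maximum clustering problem with given cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite metric space is to be split into clusters of prescribed sizes so that the sum of the distances within clusters is as large as possible. For $k\ge2$, call a solution $k$-optimal if relocating at most $k$ points cannot improve it. We prove that every $k$-optimal solution has at least $(k-1)/(2k)$ of the optimal weight, and at least $(k-1)/(2k-1)$ if no cluster has size 2. For every fixed $\varepsilon>0$ this gives a deterministic polynomial $(\frac12-\varepsilon)$-approximation for arbitrary sizes. Both bounds persist when each cluster is evaluated by its own metric, and the second is then best possible. With a single metric, swaps guarantee $\frac12$ if the largest size is less than twice the smallest, but no fixed $k$ guarantees $\frac12$ for all sizes.

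*Keywords:* Approximation algorithms; Maximum clustering; Local search

## 1. Introduction

We study local optima of the METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES. An instance specifies a set $V$ of $n$ vertices, a metric $w$ on $V$ (zero distances are allowed), and sizes $c_1\ge\cdots\ge c_p\ge1$ with sum $n$. A *solution* is a partition $S_1,\dots,S_p$ with $|S_i|=c_i$. Its *weight*, to be maximized, is the sum of $w$ over all pairs that share a cluster. A *$k$-move* sends at most $k$ vertices to other clusters and preserves the sizes. A solution is *$k$-optimal* if no $k$-move increases its weight. Exchange heuristics of this kind are common in practice [14]. We ask how poor a $k$-optimal solution can be.

Hassin and Rubinstein [8, Example 2] exhibited local optima that are arbitrarily poor, even with equal sizes. However, their instance has edges of weight one together with vertices at distance zero from every vertex. It is therefore not metric, and it leaves the question unanswered. We show that under the triangle inequality the conclusion is reversed.

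The published approximation algorithms are mostly built on matchings. Feo and Khellaf [5] obtained a ratio above $\frac12$ for equal sizes. For arbitrary sizes, robust matchings give $1/(2\sqrt2)\approx0.354$ [7], and their randomized version [12] raises this to about $0.361$ in expectation. The ratio in [8] tends to $\frac38$ as $c_p$ grows. It was improved to $\frac12-\frac3{c_p}$ in [9], and to $\frac12-\frac2{c_p}+\frac1{c_p(c_p-1)}$ by Chen, Tanahashi and Sekiyama [4]. These bounds approach $\frac12$ only when every cluster is large. Under the planted clique hypothesis, no polynomial algorithm achieves a constant above $\frac12$, even when only one cluster has size greater than 1 [2].

In Section 2 we prove that $k$-optimality guarantees $(k-1)/(2k)$, and $(k-1)/(2k-1)$ when no size equals 2. Thus every 5-optimal solution is a $\frac25$-approximation, whatever the sizes. For fixed $\varepsilon>0$, local search reaches $\frac12-\varepsilon$ in polynomial time. These results also hold for *separate metrics*, where the pairs in the $i$th cluster are weighed by a metric $w_i$ of its own.

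Section 3 gives the bound $\frac12$ for a single metric in two situations. If $c_1<2c_p$, then swaps suffice. If there are at most two distinct sizes, then 4-moves suffice.

Section 4 shows that $\frac12$ cannot be improved in these cases, and that $(k-1)/(2k-1)$ is the exact worst case for separate metrics when no size equals 2. It also gives, for every $k$, an instance with a single metric in which a $k$-optimal solution falls strictly below $\frac12$. For a single metric and arbitrary sizes, the worst-case ratio therefore lies in $[\frac{k-1}{2k},\frac12)$ and tends to $\frac12$. We do not determine its value for fixed $k$.

The closest earlier work concerns the choice of one set. Abbassi, Mirrokni and Thakur [1] and Borodin, Jain, Lee and Ye [2] proved that swaps give $\frac12$ under a matroid constraint, and Lemma 1 below comes from [2]. Cevallos, Eisenbrand and Zenklusen [3] treated two matroids for distances of negative type. A clustering can be encoded as a common base of two matroids, but the resulting distances are not metric, so these theorems do not apply. The cyclic exchanges we use are those of [13]. Cutting long exchange cycles into short pieces is familiar from [3,11].

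We write $w(A)$ for the total weight of the pairs in $A$. We put $w(x,A)=\sum_{a\in A}w(x,a)$ and $w(A,B)=\sum_{x\in A}w(x,B)$. The optimal weight is $opt$, and $O_1,\dots,O_p$ is an optimal solution. The weight of the solution under discussion is $apx$. The *gain* of a move is the change in weight that it causes. To *rotate* a sequence $(v_1,\dots,v_m)$ of distinct vertices is to put $v_t$ in the place of $v_{t+1}$ for $t<m$, and $v_m$ in the place of $v_1$.

## 2. A $(\frac12-\varepsilon)$-approximation algorithm

**Lemma 1.** *Let $x_1,\dots,x_m,y_1,\dots,y_m$ be vertices, not necessarily distinct, where $m\ne2$. Then*

$$\sum_{s\ne t}w(x_s,y_t)\ge\sum_{s<t}w(x_s,x_t).$$

**Proof.** For $m\le1$ both sums are empty. For $m\ge3$, add the inequalities $w(x_s,y_r)+w(x_t,y_r)\ge w(x_s,x_t)$ over all $s<t$ and $r\notin\{s,t\}$. Every term on either side of the claim occurs $m-2$ times. □

For a cluster $S$, a vertex $y\in S$ and a vertex $x\notin S$, let

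$$g(x,y)=w(x,S\setminus\{y\})-w(y,S).$$

This is the change in $w(S)$ when $x$ takes the place of $y$.

**Lemma 2.** *Let $B=\{y_1,\dots,y_m\}$ be an $m$-element subset of $S$, let $A=S\setminus B$, and let $x_1,\dots,x_m\notin S$. Exclude the case $|S|=m=2$. Then:*

(a) $\sum_t g(x_t,y_t)\ge-w(S)$.

(b) *If the $x_t$ are distinct and form the set $C$, then $\sum_t g(x_t,y_t)\ge w(A\cup C)-2w(S)$.*

**Proof.** Put $X=\sum_{s\ne t}w(x_s,y_t)$ and $Y=\sum_t w(x_t,A)$. Then

$$\sum_t g(x_t,y_t)=X+Y-w(A,B)-2w(B).$$

We have $w(S)=w(A)+w(A,B)+w(B)$, and in (b) also $w(A\cup C)=w(A)+Y+w(C)$. Hence (a) follows from $X+Y\ge w(B)$, and (b) follows from $X+w(A,B)\ge w(C)$.

For $m\ne2$, Lemma 1 gives both inequalities. For $m=2$ there is a vertex $a\in A$. The path $y_1,x_2,a,x_1,y_2$ gives the first inequality, and the path $x_1,y_2,a,y_1,x_2$ gives the second. □

In the rest of this section we allow separate metrics, and $g_i$ denotes the function $g$ for $S_i$ and $w_i$.

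**Lemma 3.** *Let $k\ge2$. Let $S_1,\dots,S_p$ be any solution, let $W$ be its weight, and let $W_2$ be the part of $W$ due to clusters of size 2. There is a list of at most $kn$ $k$-moves on this solution, with repetitions allowed, whose gains sum to at least*

$$(k-1)\,opt-(2k-1)W-W_2 .$$

**Proof.** Let $D=\bigcup_i(S_i\setminus O_i)$. Consider permutations $\sigma$ of $D$ that map $O_i\setminus S_i$ onto $S_i\setminus O_i$ for every $i$. We call $\sigma^{-1}(y)$ the *predecessor* of $y$. It lies in a different cluster from $y$.

Call $S_i$ *rigid* if $c_i=2$ and $S_i\cap O_i=\emptyset$. These are the clusters to which Lemma 2 may not apply. For each rigid cluster write $O_i=\{x,x'\}$ and $S_i=\{y,y'\}$, where $w_i(x,y)\le w_i(x,y')$, and require $\sigma(x)=y$ and $\sigma(x')=y'$. Put

$$\delta_i=\max\{w_i(x,y')-w_i(x,y),\ w_i(x',y)-w_i(x',y')\}.$$

Then $0\le\delta_i\le w_i(S_i)$, and

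$$g_i(x,y')\ge g_i(x,y)-\delta_i,\qquad g_i(x',y)\ge g_i(x',y')-\delta_i. \tag{1}$$

The triangle inequalities for $x,x'$ through $y$ and through $y'$ give $w_i(x,x')\le w_i(x,y')+w_i(x',y)-\delta_i$. Equivalently,

$$g_i(x,y)+g_i(x',y')\ge w_i(O_i)-2w_i(S_i)+\delta_i. \tag{2}$$

Subject to these requirements, choose $\sigma$ with as many cycles as possible. No cycle then contains two vertices of the same non-rigid cluster, since exchanging their predecessors would split it into two cycles.

We assign a number $\alpha(v)$ to each $v\in D$. In a non-rigid cluster $S_i$, let $\alpha(v)=g_i(\sigma^{-1}(v),v)$. In a rigid cluster, (2) allows us to choose $\alpha(y)\le g_i(x,y)$ and $\alpha(y')\le g_i(x',y')$ with

$$\alpha(y)+\alpha(y')=w_i(O_i)-2w_i(S_i)+\delta_i. \tag{3}$$

These numbers have the following property.

(P) Suppose that a move involves only vertices from one cycle of $\sigma$, and that every vertex leaving $S_i$ is replaced by its predecessor. Then the weight of $S_i$ changes by at least the sum of $\alpha$ over the vertices that leave it.

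If one vertex leaves, (P) holds by the choice of $\alpha$. If two leave, then $S_i$ is rigid and becomes $O_i$. The change is $w_i(O_i)-w_i(S_i)$, which is at least (3) because $\delta_i\le w_i(S_i)$.

We now construct the list. For each cycle of length at most $k$, include $k-1$ copies of the rotation of that cycle. By (P), each copy gains at least the sum of $\alpha$ over the cycle.

Let $L$ be the set of vertices on the longer cycles. For $v\in L\cap S_i$, let $v_1=v$ and $v_{t+1}=\sigma(v_t)$ for $t<k$. We include one or two moves whose total gain is at least

$$\beta(v)+\sum_{t=2}^k\alpha(v_t), \tag{4}$$

where

$$\beta(v)=\begin{cases}g_i(v_k,v),& S_i\text{ not rigid},\\ -w_i(S_i),& S_i\text{ rigid},\ k=2,\\ -w_i(S_i)-\delta_i,& S_i\text{ rigid},\ k\ge3.\end{cases}$$

Suppose first that $v$ is the only vertex of $S_i$ among $v_1,\dots,v_k$. Include the rotation of $(v_1,\dots,v_k)$. The weight of $S_i$ changes by $g_i(v_k,v)\ge\beta(v)$. Property (P) applies to all other clusters, and (4) follows.

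Otherwise $S_i$ is rigid and $S_i=\{v_1,v_j\}$ with $3\le j\le k$. Include the rotations of $(v_1,\dots,v_{j-1})$ and of $(v_j,\dots,v_k)$ as two moves, omitting the second if $j=k$. In the first move, the predecessor of $v_j$ replaces $v_1$. By (1), the weight of $S_i$ changes by at least $\alpha(v_j)-\delta_i$. In the second move it changes by at least $-w_i(S_i)$. In both moves (P) applies to all other clusters, so (4) holds again.

Each vertex of $D\setminus L$ accounts for at most $k-1$ entries of the list, and each vertex of $L$ for at most 2. Thus there are at most $kn$ entries. Every vertex of $L$ occurs as $v_t$ with $t\ge2$ for exactly $k-1$ choices of $v$. The gains therefore sum to at least

$$\sum_{i=1}^p\Bigg[(k-1)\sum_{v\in S_i\cap D}\alpha(v)+\sum_{v\in S_i\cap L}\beta(v)\Bigg].$$

For a non-rigid cluster, apply Lemma 2(b) to the first inner sum and Lemma 2(a) to the second. The bracket is at least

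$$(k-1)\big[w_i(O_i)-2w_i(S_i)\big]-w_i(S_i).$$

For a rigid cluster, the second inner sum is at least $-2w_i(S_i)-(k-1)\delta_i$. By (3), the bracket is at least

$$(k-1)\big[w_i(O_i)-2w_i(S_i)\big]-2w_i(S_i).$$

Adding these bounds over $i$ proves the lemma. □

**Theorem 1.** *Let $k\ge2$. With a single metric or with separate metrics, every $k$-optimal solution satisfies*

$$apx\ge\frac{k-1}{2k}\,opt.$$

*If no cluster has size 2, then $apx\ge\frac{k-1}{2k-1}\,opt$.*

**Proof.** No move in the list of Lemma 3 has positive gain. Hence $(k-1)\,opt\le(2k-1)\,apx+W_2$. In general $W_2\le apx$, and in the second case $W_2=0$. □

There is no need to run the search until it reaches a local optimum.

```
Local
input
  1. Sizes c_1,...,c_p and metrics w_1,...,w_p on V.
  2. A constant 0 < ε ≤ 1/2.
returns
  A solution S_1,...,S_p.
begin
  k := ⌈1/ε⌉.
  S_1,...,S_p := any solution.
  repeat ⌈(n/2) ln(1/ε)⌉ times
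    Find a k-move of largest gain.
    Perform it if its gain is positive.
  return S_1,...,S_p.
end Local
```

Fig. 1. Algorithm Local.

**Theorem 2.** *For every fixed $0<\varepsilon\le\frac12$, Algorithm Local (Fig. 1) uses $O(n^{\lceil1/\varepsilon\rceil+2})$ arithmetic operations and returns a solution with $apx\ge(\frac12-\varepsilon)\,opt$.*

**Proof.** Assume $n\ge2$, and let $T=\frac{k-1}{2k}\,opt$. If the current weight $W$ is less than $T$, then Lemma 3 provides a move with gain at least $2k(T-W)/(kn)$. Each iteration thus reduces the deficit $\max\{T-W,0\}$ to at most $1-2/n$ times its previous value. The final deficit is at most $\varepsilon T$, so

$$apx\ge(1-\varepsilon)T\ge\tfrac12(1-\varepsilon)^2\,opt\ge(\tfrac12-\varepsilon)\,opt.$$

There are $O(n)$ iterations. Each evaluates $O(n^k)$ moves at a cost of $O(n)$ per move. □

## 3. Nearly uniform cases

In this section there is a single metric. Fix a 2-optimal solution. Let $S(y)$ be the cluster containing $y$, and let $c(y)$ be its size. Define

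$$h(x,y)=w(x,S(y)\setminus\{y\}),\qquad f(y)=h(y,y),\qquad f(A)=\sum_{y\in A}f(y).$$

Then $f(V)=2\,apx$. For all $x,y\in V$,

$$h(x,y)+h(y,x)\le f(x)+f(y). \tag{5}$$

For vertices in different clusters this is 2-optimality. For vertices in the same cluster it holds because $h(x,y)=f(x)-w(x,y)$.

Routing every pair of $O_i$ through a vertex $z$ gives

$$w(O_i)\le(c_i-1)\,w(z,O_i)\qquad\text{for all }z\in V. \tag{6}$$

For equal sizes, the next theorem can be deduced from the bound on a random solution in [8] and the averaging argument of Grover [6]. To allow unequal sizes we route part of the weight through a median.

**Theorem 3.** *If $c_1<2c_p$, then every 2-optimal solution satisfies $apx\ge\frac12\,opt$.*

**Proof.** Let $\pi(x)=w(x,V)/n$. The sum of $h(x,y)$ over all ordered pairs is $n\sum_z(c(z)-1)\pi(z)$. Summing (5) over all ordered pairs therefore gives

$$\sum_x(c(x)-1)\pi(x)\le2\,apx. \tag{7}$$

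Let $z^*$ minimize $\pi$, and put $\pi^*=\pi(z^*)$. A convex combination of (6) for $z^*$ and of its average over all $z$ gives

$$w(O_i)\le(c_p-1)\,w(z^*,O_i)+(c_i-c_p)\sum_{x\in O_i}\pi(x).$$

Let $c^*(x)$ be the size of the optimal cluster containing $x$. Then

$$\begin{aligned}opt&\le(c_p-1)n\pi^*+\sum_x(c^*(x)-c_p)\pi(x)\\&=\pi^*\sum_x(c^*(x)-1)+\sum_x(c^*(x)-c_p)(\pi(x)-\pi^*).\end{aligned}$$

Now $\sum_xc^*(x)=\sum_xc(x)$, and $c^*(x)-c_p\le c_p-1\le c(x)-1$. Hence $opt$ is at most the left side of (7). □

The next theorem includes the problem of choosing a given number of disjoint clusters of equal size [10], in which the unused vertices are clusters of size 1.

**Theorem 4.** *If the sizes take at most two distinct values, then every 4-optimal solution satisfies $apx\ge\frac12\,opt$. If one of these values is 1, then 3-optimality suffices.*

**Proof.** By Theorem 3 we may assume that there are exactly two values. Let $U_1$ be the union of the larger clusters of our solution and $U_2$ the union of the smaller ones. Define $T_1,T_2$ in the same way for the optimal solution. Put $A_i=U_i\cap T_i$ and $B_i=U_i\setminus T_i$. Then $|B_1|=|B_2|$, and we denote this number by $m$.

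Let $y\in U_i$. Averaging (6) over $z\in S(y)\setminus\{y\}$ shows that the optimal clusters inside $T_i$ weigh at most $\sum_{x\in T_i}h(x,y)$ in total. For clusters of size 1 both quantities are zero. Thus

$$opt\le\sum_{i=1}^2\frac1{|U_i|}\sum_{x\in T_i}\sum_{y\in U_i}h(x,y). \tag{8}$$

By (5), the terms with $x,y\in A_i$ contribute at most $f(A_i)|A_i|/|U_i|$. If $m=0$, this completes the proof.

Otherwise, choose $a_i\in U_i$ and $b_i\in B_i$, for $i=1,2$, uniformly and independently. Form the cyclic sequence $(a_1,b_1,a_2,b_2)$, and omit $a_i$ if it is not in $A_i$. Let $H$ be the sum of $h(x,y)$ over the pairs in which $y$ immediately follows $x$. Let $F$ be the sum of $f$ over the sequence.

We claim that $H\le F$. Suppose that $a_i$ is present and lies in the same cluster as $b_i$, and let $u$ precede it. Then

$$h(u,a_i)-h(u,b_i)=w(u,b_i)-w(u,a_i)\le w(a_i,b_i)=f(a_i)-h(a_i,b_i).$$

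So deleting $a_i$ does not decrease $H-F$. If the smaller size is 1, then deleting $a_2$ does not change $H-F$, since all the terms involved vanish. After these deletions the vertices lie in distinct clusters, and $H-F$ is the gain of their rotation. This rotation is a 4-move, and it is a 3-move if the smaller size is 1. The claim follows.

Consider a pair $x\in T_i$, $y\in U_i$ whose members are not both in $A_i$. The probability that $y$ immediately follows $x$ is $1/(m|U_i|)$, and no other pairs occur. Hence the remaining terms of (8) sum to

$$m\,\mathbf E[H]\le m\,\mathbf E[F]=\sum_{i=1}^2\Big[f(B_i)+\frac m{|U_i|}f(A_i)\Big].$$

Since $|A_i|+m=|U_i|$, we conclude that $opt\le f(V)=2\,apx$. □

## 4. Some bad local optima

Fix $k\ge2$. Constants hidden by $O(\cdot)$ in this section may depend on $k$.

The first example shows that the constant in Theorems 3 and 4 is best possible, even if larger moves are allowed.

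**Example 1.** Let $V$ be a $c\times c$ grid with $c\ge2k$, and let all sizes be $c$. Two vertices have weight $1+k/(c-k)$ if they share a row, 2 if they share a column, and 1 otherwise. All weights lie in $[1,2]$, so they form a metric.

Take the rows as clusters. The number of pairs inside clusters is fixed, so only the excess of each weight over 1 matters. In a $k$-move, each relocated vertex is separated from at least $c-k$ unmoved vertices of its row, which costs at least $k$. It meets at most $k$ vertices of its column, which gains at most $k$. Hence the rows are $k$-optimal. The columns are optimal, and

$$\frac{apx}{opt}=\frac c{2(c-k)},$$

which tends to $\frac12$ as $c$ grows.

In view of Section 3, one might expect some fixed $k$ to guarantee $\frac12$ for every single metric. The following example, with $k+1$ distinct sizes, shows that none does.

**Example 2.** Put

$$R=3k^2,\qquad e=1-\frac1k+\frac1{3k(k+1)}.$$

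Let $\gamma_0=\gamma_{k+1}=1$ and $\rho_0=1$. For $j=1,\dots,k$, let $\gamma_j=R^{k+1-j}$ and $\rho_j=1-1/\gamma_j$. For $j=0,\dots,k$, let $q_j=\rho_j+e/\gamma_j$. Note that $\rho_j\le q_j\le2\rho_j$.

Let $M$ be a large integer and $N=R^{2k}M^2$. There are $N$ vertices of each type $j=0,\dots,k$. Those of type $j$ are divided into disjoint rectangular grids in which every row has $\gamma_jM$ vertices and every column has $\gamma_{j+1}M$ vertices. For distinct vertices $u,v$ of types $i,j$, define

$$w(u,v)=\begin{cases}q_j,&u,v\text{ share a row},\\2\rho_j,&u,v\text{ share a column},\\\max\{\rho_i,\rho_j\},&\text{otherwise}.\end{cases}$$

This weight always lies between $\max\{\rho_i,\rho_j\}$ and $\rho_i+\rho_j$, so the triangle inequality holds. Take the rows as clusters. The columns have the same multiset of sizes, so they also form a solution.

Consider a move that relocates $m$ vertices, where $1\le m\le k$. A vertex entering a row shares a column with at most one of its original vertices. Up to a total error of $O(1)$, the gain is therefore a sum of one term for each relocated vertex. For a vertex of type $i$ entering a row of type $j$, this term is

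$$\gamma_jM\big(\max\{\rho_i,\rho_j\}-q_j\big)=M\big(\gamma_j\max\{\rho_i-\rho_j,0\}-e\big).$$

Since $\rho_i-\rho_j\le1/\gamma_j$, every term is at most $M(1-e)$. Among the rows changed by the move, take one with the largest $\rho_j$. A vertex entering it comes from another changed row, so its term is $-Me$. Thus the gain is at most

$$M\big(m(1-e)-1\big)+O(1)\le-\frac M{3(k+1)}+O(1).$$

For large $M$, the rows are $k$-optimal.

Let $\Gamma=\sum_{j=0}^k\gamma_j$. Then

$$\sum_{j=0}^k\gamma_{j+1}\rho_j=\Gamma-\frac kR,\qquad\sum_{j=0}^k\gamma_jq_j=\Gamma-k+(k+1)e.$$

The first sum exceeds the second by $1/(3k)$. Comparing the columns with the rows gives

$$opt-2\,apx\ge N\sum_{j=0}^k\big[(\gamma_{j+1}M-1)\rho_j-(\gamma_jM-1)q_j\big]\ge\frac{NM}{3k}>0.$$

Finally, we show that the second bound of Theorem 1 is exact for separate metrics. Any improvement of it must therefore use the fact that the clusters share one metric.

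**Example 3.** Let $V$ consist of $p=k+1$ disjoint sets $S_1,\dots,S_p$ of size $c$, with indices taken modulo $p$. Fix $r$ with $2<r<2+\frac1{k-1}$. For distinct $u,v$, define

$$w_i(u,v)=\begin{cases}2r,&u,v\in S_{i-1},\\r,&\text{exactly one of }u,v\text{ is in }S_{i-1},\\|\{u,v\}\cap S_i|,&\text{otherwise}.\end{cases}$$

Outside $S_{i-1}$ this is a star metric of diameter 2. Since $2\le2r$, the triangle inequality holds on all of $V$.

Consider a move that relocates $m$ vertices, where $1\le m\le k$. Suppose that $t$ of them go from their cluster to the next one. The gain is

$$c\,\big[(r-2)t-(m-t)\big]+O(1).$$

If $t=m$, then preserving the sizes forces every cluster to lose a vertex, contrary to $m<p$. Hence $t\le m-1$, and the bracket is at most $(r-2)(k-1)-1<0$. For large $c$, the solution $S_1,\dots,S_p$ is $k$-optimal.

Its weight is $2p\binom c2$. The solution whose $i$th cluster is $S_{i-1}$ has weight $2rp\binom c2$. Therefore $apx/opt\le1/r$, and $1/r$ can be taken arbitrarily close to $(k-1)/(2k-1)$.
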